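# Separating Multiple Equilibria from Unobserved Heterogeneity with Two Adjacent Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pairs of discrete games with incomplete information that share unobserved heterogeneity of arbitrary dimension and an unknown equilibrium selection rule. Consider the probability that the two games have the same outcome, given that their covariates are within distance $h$. We show that its slope at $h=0$ is zero if and only if equilibrium is almost surely unique. The result covers monotone equilibria of static binary games with correlated private types, and Markov perfect equilibria of finite-state dynamic games. It requires Lipschitz primitives, moment bounds, and finitely many equilibria with distinct outcome distributions. It also requires a payoff index with a smooth density of full support, and covariate coefficients, possibly random, that span the space of indices. One covariate can suffice, and it may be correlated with the heterogeneity. Payoffs and the distribution of private types need not be known or identified.

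## 1 Introduction

Firms deciding on entry, or spouses deciding on retirement, often behave differently in environments that look alike in the data. The environments may differ in ways that the researcher does not see, or the same game may have several equilibria. The distinction matters for policy. When equilibrium is unique, the primitives determine the effect of an intervention. Otherwise the effect also depends on how players coordinate.

De Paula and Tang (2012) detect multiple equilibria from the correlation of choices within a game, assuming independent private types. De Paula and Tang (2020) allow correlated types by comparing *adjacent* games, whose equilibrium selection is related. Their static test attributes to selection any dependence between two such games. Their dynamic test attributes to selection any latent variable that is fixed over time. Yet markets close enough to share a convention are also likely to share costs and tastes. Their paper ends by raising the problem of types that are correlated across games through discrete heterogeneity. Existing methods that separate the two explanations restrict the heterogeneity through finite support, an exclusion restriction or a parametric form (see Section 2.7).

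In the first part of this paper, we show that two adjacent static games separate the two explanations even when the shared heterogeneity is infinite-dimensional. Let $Y_1,Y_2$ be the outcomes of the games and $X_1,X_2$ their covariates. Define the *agreement curve*

$$a(h)\equiv\Pr\{Y_1=Y_2\mid |X_2-X_1|\le h\}.$$

Shared heterogeneity affects the level of this curve. Theorem 1 shows that only multiplicity affects its slope at zero. If equilibrium is almost surely unique, then $a(0)-a(h)=o(h)$. Otherwise $a(0)-a(h)\ge ch$ for some $c>0$ and all small $h$, whichever measurable selection rule the games share. In particular, multiplicity is detected even if players always select the same equilibrium at the same payoffs.

The theorem concerns monotone equilibria of binary games with Lipschitz beliefs and finitely many equilibria, under moment bounds. Covariates enter through a payoff index $\alpha+BX$ with unobserved $(\alpha,B)$. The index and the covariate gap must have a smooth joint density, with full support for the index. For the second half of the theorem, the possible values of $B$ must span the space of indices. Full support can come from $\alpha$, so a single covariate with a small support can be enough.

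We also give a test that compares two sample proportions, under added regularity conditions. In two-player games with a common sign of interaction, a related curve identifies that sign under a slope condition. Finally, nearby covariates are essential: on compact sets where $X_1\ne X_2$, uniqueness is compatible with every smooth positive distribution of outcomes.

In the second part, we prove the same equivalence for finite-state dynamic games with conditionally independent private shocks. Both permanent heterogeneity and serially correlated hidden states are allowed. Here the index has one coordinate for each player, state and non-reference action, and distinct equilibria of a game must imply distinct distributions of the observed history. Each game may be observed for as little as one period.

Section 2 treats static games and Section 3 treats dynamic games. Each section includes a discussion of related work.

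**Notation.** We write $|\cdot|$ for the Euclidean or operator norm, and $\operatorname{av}_h$ for the average over $\{w\in\mathbb R^k:|w|\le h\}$. For a function $p$, let $\Delta_ep(z)\equiv p(z+e/2)-p(z-e/2)$. Constants $C$ depend only on dimensions. An *envelope* is a function $L\ge1$ of the conditioning variables that has finite moments of all orders. We use one letter for all envelopes, and replace $L$ by a multiple of a power of itself when needed. All primitives are jointly Borel measurable.

## 2 Test of Equilibrium Uniqueness in Static Games

### 2.1 The model

Players $i=1,\dots,n$ simultaneously choose $D_i\in\{0,1\}$. The outcome is $Y\equiv(D_1,\dots,D_n)$. Action 0 pays zero, and action 1 pays

$$z_i+v_i(D_{-i},\eta)+\epsilon_i .$$

The index $z\in\mathbb R^q$, with $q=n$, and the heterogeneity $\eta$ are common knowledge. The type $\epsilon_i$ is private. The variable $\eta$ takes values in any standard Borel space. It determines the interaction effects and the joint distribution of the types, which may be correlated. We often suppress it.

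For $t\in\mathbb R^n$, let $b_i(d_{-i}\mid t)$ be the probability that $1\{\epsilon_j\ge t_j\}=d_j$ for all $j\ne i$, given $\epsilon_i=t_i$. When rivals use the thresholds $t_{-i}$, the interim payoff of type $t_i$ from action 1 is

$$U_i(t,z)\equiv z_i+t_i+\sum_{d_{-i}}b_i(d_{-i}\mid t)\,v_i(d_{-i}).$$

In this section, "equilibrium" means monotone pure-strategy Bayesian Nash equilibrium.

**Assumption 1.** *For every $\eta$:*

*(i) $|v_i|\le L$, the types have a positive density on $\mathbb R^n$ with marginal densities at most $L$, and $b_i$ is $L$-Lipschitz in $t$;*

*(ii) $U_i$ is strictly increasing in $t_i$;*

*(iii) there are finitely many equilibria at each $z$.*

Part (ii) is a strict form of the single-crossing condition of Athey (2001). Under (i) and (ii), the equilibria are exactly the threshold vectors in

$$\mathcal T(z)\equiv\{t:U_i(t,z)=0\text{ for all }i\}.$$

Define $r_i(t)\equiv z_i-U_i(t,z)$, which does not depend on $z$. Thus $r(t)$ is the only index at which $t$ is an equilibrium. Let $\Gamma(t)$ be the vector of outcome probabilities under the thresholds $t$.

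**Lemma 1.** *Under Assumption 1, the following hold for every $\eta$.*

*(P1) $\mathcal T(z)=r^{-1}(z)$ is finite, $|t|\le L(1+|r(t)|)$, and $r:\mathbb R^q\to\mathbb R^q$ has Brouwer degree $\pm1$.*

*(P2) For every $R\ge1$, $r$ and $\Gamma$ are $LR$-Lipschitz on $\{|t|\le R\}$.*

*(P3) $\Gamma$ is one-to-one on each $\mathcal T(z)$, and $\Gamma(t)$ is never a point mass.*

*Proof.* The function $r(t)+t$ is bounded and Lipschitz. This gives the bounds on $r$. It also shows that $-t+s(r(t)+t)$, $s\in[0,1]$, is a proper homotopy from minus the identity to $r$, which gives the degree. Moving $t_i$ to $t_i'$ changes the outcome with probability at most $L|t_i-t_i'|$, so $\Gamma$ is Lipschitz. Finally, $\Pr\{\epsilon_i\ge t_i\}$ lies in $(0,1)$ and is strictly decreasing in $t_i$. $\square$

By (P1), $r$ is proper and onto, so an equilibrium exists at every $z$.

The sample consists of pairs of games $g=1,2$. For each game it reports the outcome $Y_g$ and covariates $X_g\in\mathbb R^k$. The index of game $g$ is

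$$Z_g=\alpha+BX_g ,$$

where $(\eta,\alpha,B)$ is unobserved and common to the pair. Let $W\equiv X_2-X_1$ and $\bar Z\equiv(Z_1+Z_2)/2$.

**Assumption 2.** *There is a Borel rule $\tau(z,\eta)\in\mathcal T(z,\eta)$ such that, given $(\eta,\alpha,B,X_1,X_2)$, the outcomes are independent and $Y_g$ has probability vector $p(Z_g,\eta)$, where $p\equiv\Gamma\circ\tau$.*

This extends the same-equilibrium condition in Example 2 of de Paula and Tang (2020) by letting the shared unobservables affect payoffs. Since $\eta$ may contain sunspots, the rule may differ across pairs. It need not be continuous or select stable equilibria.

**Assumption 3.** *Given $(\eta,B)$, the vector $(\bar Z,W)$ has a density $m(z,w)$ with $m(z,0)>0$ for all $z$. For $|w|\le1$, $m$ is twice continuously differentiable, and $m$ and its first two derivatives are bounded by $L(1+|z|)^{-2q-2}$. Also $|B|\le L$.*

**Assumption 4.** *For almost every $\eta$ and every nonzero $\nu\in\mathbb R^q$, $\Pr\{B^\top\nu\ne0\mid\eta\}>0$.*

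Assumption 3 allows the covariates to depend on the unobservables, provided the conditional density is smooth. Lee (2008) uses a condition of this kind for regression discontinuity designs. Two designs illustrate the assumptions.

- *Rich covariates.* Let $k=q$, $B=I$ and $\alpha=0$. Given $\eta$, let the covariates have a smooth positive density that decays rapidly, along with its derivatives. Then $\eta$ may be discrete, continuous or degenerate, and selection may depend on $(X_g,\eta)$ in any way.
- *Rich heterogeneity.* Let $k=1$. Let $(X_1,X_2)$ have a smooth density with an arbitrarily small support, positive somewhere on the diagonal. Let $(\alpha,B)$ be nondegenerate normal and independent of $(\eta,X_1,X_2)$. Here Assumption 2 requires that $(\alpha,B,X_g)$ affect selection only through payoffs.

### 2.2 Overview of the method in a two-player game

Suppose a scalar covariate shifts the first player's index, $z_1=\alpha+x$. As $z_1$ runs over the real line, the equilibria trace a connected curve. If equilibrium is always unique, the curve is the graph of a continuous function. Otherwise it folds back, and every selection rule has to jump somewhere.

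A jump at $z_1^*$ occurs at $x=z_1^*-\alpha$. When $\alpha$ is continuously distributed, it leaves no discontinuity in the observed choice probabilities. It does leave a trace in pairs. Two games with outcome probabilities $p$ and $\tilde p$ agree with probability

$$p^\top\tilde p=\tfrac12|p|^2+\tfrac12|\tilde p|^2-\tfrac12|\tilde p-p|^2 .$$

Consider the last term when the covariates differ by $h$. Smooth variation contributes order $h^2$. A jump falls between the two games with probability of order $h$, and so contributes order $h$.

This sketch leaves three difficulties. A unique equilibrium can respond to payoffs with infinite slope. A measurable rule need not have well-defined jumps. And pairs with different covariate gaps have different distributions of heterogeneity. Lemmas 3, 4 and 2 below address these, respectively.

### 2.3 A necessary and sufficient implication of multiple equilibria

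Let $\mu\equiv\Pr\{\#\mathcal T(Z_1,\eta)>1\}$ be the probability that a sampled game has multiple equilibria.

**Theorem 1.** *Suppose Assumptions 1, 2 and 3 hold. Then $a(0)\equiv\lim_{h\downarrow0}a(h)$ exists, and:*

*(i) If $\mu=0$, then $[a(0)-a(h)]/h\to0$ as $h\downarrow0$.*

*(ii) If $\mu>0$ and Assumption 4 holds, then $\liminf_{h\downarrow0}[a(0)-a(h)]/h>0$.*

*(iii) If $\mu>0$, there is a proper linear subspace $H\subset\mathbb R^q$, determined by $p$ and the distribution of $\eta$, such that the conclusion of (ii) holds for any nonrandom $B$ with a column outside $H$.*

Under Assumptions 1–4, therefore, the agreement curve has slope zero at the origin if and only if $\mu=0$. Part (iii) shows that one covariate with a generic fixed coefficient vector also suffices.

The proof uses Assumption 1 only through (P1)–(P3). We start with a decomposition. For a symmetric matrix $S$ indexed by outcomes, define

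$$a_S(h)\equiv E[S(Y_1,Y_2)\mid |W|\le h],$$

$$J_S(h)\equiv E\operatorname{av}_h\int m(z,w)\,\Delta_{Bw}p(z)^\top S\,\Delta_{Bw}p(z)\,dz .$$

Let $f_0\equiv E\int m(z,0)\,dz\in(0,\infty)$. The agreement curve corresponds to $S=I$, and we write $J\equiv J_I$.

**Lemma 2.** *Under Assumptions 2 and 3, the limit $a_S(0)$ exists and equals $f_0^{-1}E\int m(z,0)\,p(z)^\top Sp(z)\,dz$. Moreover,*

$$a_S(0)-a_S(h)=\frac{J_S(h)}{2f_0}+O(h^2).\tag{1}$$

*Proof.* Let $A_S(h)$ be $E[S(Y_1,Y_2)1\{|W|\le h\}]$ divided by the volume of the ball of radius $h$. By Assumption 2,

$$A_S(h)=E\operatorname{av}_h\int m(z,w)\,p(z-Bw/2)^\top S\,p(z+Bw/2)\,dz .$$

Apply the identity $2p^\top S\tilde p=p^\top Sp+\tilde p^\top S\tilde p-(\tilde p-p)^\top S(\tilde p-p)$, and translate $z$ in the first two terms. This gives

$$A_S(h)=E\operatorname{av}_h\int p(z)^\top Sp(z)\,\frac{m(z+Bw/2,w)+m(z-Bw/2,w)}2\,dz-\frac{J_S(h)}2 .$$

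By Taylor's formula with integral remainder, $m(z\pm Bw/2,w)$ is the sum of $m(z,0)$, a term linear in $w$, and a remainder whose $L^1(dz)$ norm is at most $CL^3|w|^2$. The linear term averages to zero over the ball. Hence

$$A_S(h)=E\int m(z,0)\,p(z)^\top Sp(z)\,dz-\tfrac12J_S(h)+O(h^2).$$

Continuity of translations in $L^2_{\rm loc}$ and dominated convergence give $J_S(h)\to0$.

When $S$ is the matrix of ones, $J_S=0$ and $A_S(h)=f_0+O(h^2)$. Dividing by this expression proves the lemma. $\square$

The lemma uses no property of $p$ except that it is a measurable probability vector. Next we show that a unique equilibrium has bounded variation, however steep it may be.

**Lemma 3.** *Fix $\eta$ and suppose (P1) and (P2) hold. If $r$ is one-to-one, then $p$ is continuous and, after enlarging $L$,*

$$\int_{|z|\le R}|\Delta_ep(z)|\,dz\le LR^{2q+1}|e|\qquad\text{for all }R\ge1,\ e\in\mathbb R^q.\tag{2}$$

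*Proof.* The map $r$ is a proper continuous bijection, so $\tau=r^{-1}$ and $p$ are continuous. Since $p$ is bounded, we may assume $0<|e|\le1$.

Put $M=3LR$. For $|z|\le R$, (P1) shows that $\tau$ maps the segment from $z-e/2$ to $z+e/2$ into the cube $[-M,M]^q$. On this cube, $r$ and $\Gamma$ are Lipschitz with constant $K=\sqrt q\,LM$.

Fix a coordinate $i$, and let $F_s$ be the slice of the cube on which $t_i=s$. If $s$ lies between $\tau_i(z-e/2)$ and $\tau_i(z+e/2)$, continuity implies that the segment meets $r(F_s)$. So $z$ is within $|e|$ of $r(F_s)$.

The slice is a union of at most $(3M/|e|)^{q-1}$ sets of diameter at most $\sqrt q\,|e|$. The $|e|$-neighborhood of the image of each has volume at most $C(K|e|)^q$. The set of such $z$ thus has volume at most $CM^{q-1}K^q|e|$. Integrating over $s\in[-M,M]$ gives

$$\int_{|z|\le R}|\Delta_e\tau_i(z)|\,dz\le CM^qK^q|e| .$$

Sum over $i$ and use $|\Delta_ep|\le K|\Delta_e\tau|$. The resulting bound is $CL^{3q+2}R^{2q+1}|e|$. $\square$

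The last lemma shows that no rule can conceal multiplicity.

**Lemma 4.** *Fix $\eta$ and suppose (P1)–(P3) hold. If $r$ is not one-to-one, then:*

*(a) $\#\mathcal T(z)>1$ on a nonempty open set.*

*(b) For every Borel rule $\tau$, there are a compact set $\mathcal C$, a constant $c>0$ and a vector $\nu\ne0$ such that, as $e\to0$,*

$$\int_{\mathcal C}|\Delta_ep(z)|^2\,dz\ge c\,|\nu^\top e|-O(|e|^2).\tag{3}$$

*Proof.* Fix any $z_0$ and write $\mathcal T(z_0)=\{t^1,\dots,t^l\}$. Let $O_j$ be the closed ball of radius $\lambda$ around $t^j$. By (P3), for all small $\lambda$ the compact sets $\Gamma(O_j)$ are pairwise disjoint, and so are the $O_j$. Since $r$ is proper and continuous, there is an open ball $Q$ around $z_0$ with

$$r^{-1}(Q)\subset\bigcup_j\operatorname{int}O_j .$$

(a) Choose $z_0$ with $l\ge2$. The degrees $\deg(r,\operatorname{int}O_j,z)$ are constant over $z\in Q$ and sum to $\pm1$. One of them, say the first, is nonzero, so $r(O_1)\supset Q$.

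A small closed ball around $t^2$, contained in $O_2$, is mapped into $Q$. A continuous finite-to-one map on a compact metric space cannot lower topological dimension, and a $q$-dimensional subset of $\mathbb R^q$ has nonempty interior (Hurewicz and Wallman, 1941, Theorems VI 7 and IV 3). So the image of this ball contains an open set. Each point of that set has one equilibrium in $O_1$ and another in $O_2$.

(b) The sets $E_j\equiv\{z\in Q:\tau(z)\in O_j\}$ partition $Q$. We claim that for some $z_0$ and some small $\lambda$, two of them have positive volume.

Suppose not. Then for every $z_0$ and every small $\lambda$, one $E_j$ has full volume in $Q$. Its label $j$ does not depend on $\lambda$, because any two balls around $z_0$ overlap. Define $\tau^*(z_0)\equiv t^j$. This is the essential limit of $\tau$ at $z_0$.

If $|\tau-\tau^*(z_0)|\le\lambda$ almost everywhere on $Q$, then $|\tau^*-\tau^*(z_0)|\le\lambda$ everywhere on $Q$. Hence $\tau^*$ is continuous. It is one-to-one because $r\circ\tau^*$ is the identity. By invariance of domain, its image is open. Its image is also the closed set $\{t:\tau^*(r(t))=t\}$. It is therefore all of $\mathbb R^q$, which makes $r$ one-to-one. This contradiction proves the claim.

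Let $E$ be one of the two sets of positive volume. Since the $\Gamma(O_j)$ are disjoint and compact, there is $c>0$ with

$$|p(z)-p(z')|^2\ge c\qquad\text{for all }z\in E,\ z'\in Q\setminus E.\tag{4}$$

The indicator $1_E$ is not almost everywhere constant on $Q$, so its distributional gradient on $Q$ is nonzero. Thus there is a smooth $\varphi$ with compact support $\mathcal C\subset Q$, $|\varphi|\le1$, and $\nu\equiv\int_E\nabla\varphi\ne0$. For small $e$ and $z\in\mathcal C$, both points $z\pm e/2$ lie in $Q$. By (4),

$$\int_{\mathcal C}|\Delta_ep|^2\ge c\left|\int\varphi\,\Delta_e1_E\right|=c\left|\int_E\Delta_e\varphi\right|=c\,|\nu^\top e|+O(|e|^2).\qquad\square$$

*Proof of Theorem 1.* Given $(\eta,B)$, the index $Z_1=\bar Z-BW/2$ falls in every nonempty open set with positive probability, by Assumption 3. Lemma 4(a) then shows that $\mu=0$ if and only if $r$ is one-to-one for almost every $\eta$. By (1), it remains to study $J(h)/h$.

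(i) Let $\omega_j(h)$ be the supremum of $|\Delta_ep(z)|$ over $|z|\le2^j$ and $|e|\le Lh$. It is at most 2, and it tends to zero with $h$ because $p$ is continuous. Divide $\mathbb R^q$ into the unit ball and the shells $2^{j-1}<|z|\le2^j$. On the $j$-th region, $m\le CL\,2^{-j(2q+2)}$. Applying (2) with $R=2^j$ gives

$$\frac{J(h)}h\le C\,E\Big[L^3\sum_{j\ge0}2^{-j}\omega_j(h)\Big].$$

The right side tends to zero by dominated convergence.

(ii) Call $(\eta,B)$ *revealing* if, for some integer $R$,

$$\liminf_{h\downarrow0}\ \frac1h\operatorname{av}_h\int_{|z|\le R}|\Delta_{Bw}p(z)|^2\,dz>0 .$$

For fixed $(\eta,B)$, the density $m$ is bounded away from zero when $|z|\le R$ and $w$ is small. By Fatou's lemma, $\liminf J(h)/h>0$ whenever $(\eta,B)$ is revealing with positive probability.

Now $\operatorname{av}_h|\nu^\top Bw|$ is a positive constant times $|B^\top\nu|h$. By (3), $(\eta,B)$ is revealing if $r$ is not one-to-one and $B^\top\nu\ne0$, where $\nu$ depends only on $\eta$. Under Assumption 4, almost every $\eta$ for which $r$ is not one-to-one is therefore revealing with positive conditional probability. Such $\eta$ have positive probability because $\mu>0$.

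(iii) Call a fixed matrix $B$ *blind* if $(\eta,B)$ is revealing with probability zero. The conclusion of (ii) holds for every matrix that is not blind. Let $H$ be the span of the columns of all blind matrices. If $H=\mathbb R^q$, the columns of finitely many blind matrices already span $\mathbb R^q$. For each $\eta$ such that $r$ is not one-to-one, one of these matrices has $B^\top\nu\ne0$ and is revealing. So one of them is revealing with positive probability, a contradiction. $\square$

### 2.4 A test statistic

Consider $N$ independent and identically distributed pairs. Let $N_h$ be the number with $|W|\le h$, and let $\hat a(h)$ be the fraction of those with $Y_1=Y_2$. Set $h_1=N^{-1/(k+2)}$, $h_2=h_1\log N$, and

$$\hat S\equiv\frac{\sqrt{N_{h_1}}\,[\hat a(h_1)-\hat a(h_2)]}{\sqrt{\hat a(h_1)[1-\hat a(h_1)]}} .$$

**Proposition 1.** *Suppose Assumptions 1, 2 and 3 hold.*

*(a) If $\mu=0$ and $|p(z)-p(z')|\le L|z-z'|^\gamma$ for some $\gamma\in(0,1]$, then $\hat S$ converges in distribution to a standard normal.*

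*(b) If $\mu>0$, Assumption 4 holds and $p$ satisfies (2), then $\hat S\to+\infty$ in probability.*

The exponent $\gamma$ need not be known. In (b), condition (2) asks that the selected outcome probabilities have bounded variation. Both limits are pointwise in the data-generating process.

*Proof.* Lemma 2 and (P3) give $0<a(0)<1$. Since $Nh_1^k=h_1^{-2}$, the product $h_1\sqrt{N_{h_1}}$ converges in probability to a positive constant.

Given $N_h$, the count $N_h\hat a(h)$ is binomial with success probability $a(h)$. So the studentized error of $\hat a(h_1)$ is asymptotically standard normal. Also

$$\sqrt{N_{h_1}}\,[\hat a(h_2)-a(h_2)]=O_p\big((h_1/h_2)^{k/2}\big)=o_p(1).$$

The remaining part of $\hat S$ is $[a(h_1)-a(h_2)]/h_1$ times a factor with a positive probability limit.

In case (a), the bound in the proof of Theorem 1(i) gives $J(h)=O(h^{1+\gamma})$. The ratio is then $O(h_2^{1+\gamma}/h_1)$, which tends to zero. In case (b), the same bound with $\omega_j\le2$ gives $J(h_1)=O(h_1)$, while $J(h_2)\ge ch_2$ for large $N$. The ratio is then at least a positive multiple of $\log N$. $\square$

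### 2.5 Extensions: imperfect adjacency and the sign of interaction

Adjacent games need not share all of their heterogeneity. Suppose each game also draws its own commonly known shock $\zeta_g$. Given $(\eta,\alpha,B,X_1,X_2)$, the two shocks are independent, with a common distribution that depends only on $\eta$. Payoffs, the distribution of types and the rule may all depend on $\zeta_g$. Assumptions 1 and 2 are imposed with $(\eta,\zeta_g)$ in place of $\eta$, conditioning on both shocks. Assumptions 3 and 4 are unchanged.

**Proposition 2.** *In this model, Theorem 1(i) continues to hold. Theorem 1(ii) holds provided that, with positive probability, $\eta$ is such that $\zeta_g$ is degenerate and the game has multiple equilibria at some index.*

*Proof.* Lemma 2 applies to $\bar p(z,\eta)\equiv E[p(z,\eta,\zeta_g)\mid\eta]$. If $\mu=0$, then $r$ is one-to-one for almost every $(\eta,\zeta_g)$, by Lemma 4(a). Lemma 3 and bounded convergence show that $\bar p$ is continuous. It satisfies (2) with the envelope $E[L\mid\eta]$. These are the only properties used in the proof of (i).

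For (ii), the integrand of $J$ is nonnegative, so Fatou's lemma can be applied on the stated event alone. $\square$

Thus game-specific shocks of this kind cannot create a slope. To reveal multiplicity, only a positive fraction of the pairs that have it need be exactly adjacent.

Now let $n=2$, and consider the following condition.

**[Uniform Single Crossing (USC)]** *$U_i$ increases in $t_i$ at a rate of at least $1/L$.*

Under USC, a covariate that shifts only the first player's payoff is enough. To see this, include $z_2$ in $\eta$ and solve $U_2=0$ for $t_2$ as a Lipschitz function of $t_1$. Substituting into $r_1$ and $\Gamma$ gives maps of $t_1$ that satisfy (P1)–(P3) with $q=1$. Theorem 1 then applies with Assumption 3 imposed on the scalar index, and Assumption 4 reduces to $\Pr\{B\ne0\mid\eta\}>0$.

Returning to $q=2$, we can also recover the sign of interaction. Let $D_{i,g}$ be the choice of player $i$ in game $g$, and define

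$$a^\times(h)\equiv\tfrac12\Pr\{D_{1,1}=D_{2,2}\mid|W|\le h\}+\tfrac12\Pr\{D_{2,1}=D_{1,2}\mid|W|\le h\}.$$

**Proposition 3.** *Let $n=2$ and $\mu>0$, and suppose Assumptions 1–4 and USC hold. Suppose $v_i(1,\eta)-v_i(0,\eta)$ has the same sign $\sigma\in\{-1,1\}$ for both players and all $\eta$. Then*

$$\liminf_{h\downarrow0}\ \sigma\,[a^\times(0)-a^\times(h)]/h>0 .$$

*Proof.* Let $p_i(z)\equiv\Pr\{\epsilon_i\ge\tau_i(z)\}$. For the matrix $S$ that defines $a^\times$, we have $\Delta_ep^\top S\,\Delta_ep=2\,\Delta_ep_1\,\Delta_ep_2$.

Take $t\in\mathcal T(z)$ and $t'\in\mathcal T(z')$ with $\sigma(t_1'-t_1)(t_2'-t_2)\le0$. The function $\sigma U_i$ is nonincreasing in the rival's threshold. So if $t_i'>t_i$, the change in the rival's threshold weakly raises $U_i$, and

$$0=U_i(t',z')-U_i(t,z)\ge(t_i'-t_i)/L+z_i'-z_i .$$

The case $t_i'<t_i$ is symmetric. Hence $|t_i'-t_i|\le L|z'-z|$ for both players.

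This has two consequences. First, $\sigma\Delta_ep_1\Delta_ep_2+L^4|e|^2\ge0$ everywhere. Second, taking $z=z'$, distinct equilibria of one game satisfy $\sigma(t_1'-t_1)(t_2'-t_2)>0$, as in Lemma 1 of de Paula and Tang (2020).

By the second fact, we can restrict $\lambda$ in the proof of Lemma 4 to be so small that (4) holds with $\sigma[p_1(z)-p_1(z')][p_2(z)-p_2(z')]$ on the left. The proofs of (3) and of Theorem 1(ii) then apply to the nonnegative integrand $\sigma\Delta_ep_1\Delta_ep_2+L^4|e|^2$. Its second term contributes $O(h^2)$, and (1) completes the proof. $\square$

### 2.6 Pairs with distant covariates

Theorem 1 uses only pairs with nearly equal covariates. The next result explains why. When covariates may be correlated with heterogeneity, games with no strategic interaction can reproduce any smooth positive pattern among the other pairs.

**Proposition 4.** *Let $(X_1,X_2)$ be nondegenerate normal, and let $\mathcal K$ be a compact subset of $\{x_1\ne x_2\}$. Let $P(y_1,y_2\mid x_1,x_2)$ be any conditional distribution that is smooth and strictly positive near $\mathcal K$. Then some model that satisfies Assumptions 1–4, with $v_i\equiv0$ and hence $\mu=0$, generates $P$ on $\mathcal K$.*

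*Proof.* Let $\eta$ be constant and let the types be independent standard normal. Cover $\mathcal K$ by finitely many small open sets $\mathcal N_j$, each with an affine function $\ell_j$ such that $|\ell_j(x_1)|<1/4$ and $|\ell_j(x_2)-1|<1/4$ on $\mathcal N_j$. Take smooth $\psi_j\ge0$ with compact support in $\mathcal N_j$ such that $\sum_j\psi_j\le1$, with equality on $\mathcal K$.

Introduce latent classes $\theta=(j,y_1,y_2)$. In class $\theta$, set

$$\alpha+Bx=\alpha_0+\Lambda\big[(1-\ell_j(x))(2y_1-\mathbf 1)+\ell_j(x)(2y_2-\mathbf 1)\big],$$

where $\alpha_0$ is an independent standard normal vector. Let $P_\theta(\cdot\mid x_1,x_2)$ be the implied distribution of outcomes. As $\Lambda\to\infty$, it converges to the point mass at $(y_1,y_2)$, uniformly on $\mathcal N_j$.

Let $\bar P$ be the average of the $P_\theta$ over all classes. Choose $\kappa>0$ so small that $\tilde P\equiv(P-\kappa\bar P)/(1-\kappa)$ is bounded away from zero on every $\mathcal N_j$, for all $\Lambda$. For large $\Lambda$, the linear system

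$$\sum_{y_1,y_2}\lambda_{(j,y_1,y_2)}P_{(j,y_1,y_2)}=\tilde P$$

has a matrix close to the identity on $\mathcal N_j$. Its solution is therefore smooth and positive, and it sums to one.

Given the covariates, assign probability $(1-\kappa)\psi_j\lambda_\theta$ to class $\theta$, and spread the remaining probability equally over all classes. On $\mathcal K$, the distribution of outcomes is $(1-\kappa)\tilde P+\kappa\bar P=P$.

The class probabilities are smooth, bounded away from zero, and constant outside a compact set. With the normality of $\alpha_0$ and the covariates, this gives Assumption 3. Assumption 4 holds because $B=2\Lambda(y_2-y_1)\nabla\ell_j^\top$, and the values of $y_2-y_1$ include every coordinate vector. $\square$

### 2.7 Relation to literature

Aguirregabiria and Mira (2019) separate multiple equilibria from heterogeneity with finite support. They recover the components of a finite mixture and compare the payoffs that the components imply. Marcoux (2018) tests for a single equilibrium in the data using a proxy for discrete heterogeneity. Magesan (2018) imposes an exclusion restriction on the distribution of the unobservables, and Grieco (2014) specifies normal public and private shocks. Theorem 1 needs none of these restrictions, but it needs paired games and a continuous covariate.

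The null hypothesis also differs from that of de Paula and Tang (2020). They ask whether one equilibrium is *played* at given payoffs, and we ask whether only one *exists*. The second property implies the first, and it is the one that removes selection from the model.

The idea that multiplicity produces discontinuities is not new. It appears in Bajari, Hahn, Hong and Ridder (2011) and in the study of tipping by Card, Mas and Rothstein (2008). Those discontinuities occur at given values of observed variables, and continuous heterogeneity in their location removes them. To our knowledge, it is new that they can be recovered from two games, and that the resulting implication is both necessary and sufficient.

The proofs borrow three ideas. Parametrizing the equilibrium graph by a Euclidean space follows Kohlberg and Mertens (1986). The link between the slope of a covariance function and the area of an interface is classical in scattering theory and stochastic geometry; see Debye, Anderson and Brumberger (1957), Galerne (2011) and, for functions of bounded variation, Poliakovsky (2018). Lemma 3 is an elementary quantitative case of the fact that sufficiently regular homeomorphisms have inverses of bounded variation (Csörnyei, Hencl and Malý, 2010).

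### 2.8 An example

Let $n=2$ and $v_i(D_j)=\delta D_j$. Let the types be standard bivariate normal with correlation $\rho$. Write $s=\sqrt{1-\rho^2}$, and assume $|\delta\rho|<\sqrt{2\pi}\,s$, which gives USC. The best-response threshold has slope

$$\frac{\delta\phi}{s+\delta\rho\phi},$$

where $\phi$ is the standard normal density at $(t_j-\rho t_i)/s$. Best responses are bounded and analytic, so their composition has finitely many fixed points. Assumption 1 holds.

The absolute value of the slope is largest at $\phi=1/\sqrt{2\pi}$. It never exceeds one exactly when

$$|\delta|-\delta\rho\le\sqrt{2\pi(1-\rho^2)}.\tag{5}$$

Under (5), the fixed points form an interval, and so there is only one. If (5) fails, then at $z_1=z_2=-\delta/2$ the composition has slope above one at the fixed point $t=0$, so there are at least three equilibria. Morris and Shin (2003) derive thresholds of this type.

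Let $Z_g=(\alpha_1+X_g,\alpha_2)$, with $(\alpha_1,\alpha_2,X_1,X_2)$ nondegenerate normal. Apply the reduction in Section 2.5 with $\eta=(\alpha_1,\alpha_2)$. For every shared rule, the agreement curve has slope zero at the origin if and only if (5) holds. With $\rho=0.5$, the right side of (5) is about $2.17$. The slope is zero at $\delta=-1$. It is not zero at $\delta=-2$, the value used by de Paula and Tang (2020).

By comparison, take $\delta=0$, with $\alpha$ independent of the covariates. The conditional covariance between $D_{1,1}$ and $D_{2,2}$ is then nonzero whenever $\alpha_1$ and $\alpha_2$ are correlated, although the players do not interact.

## 3 Test of Equilibrium Uniqueness in Dynamic Games

### 3.1 The model

In each period, player $i$ chooses $d\in\{0,1,\dots,A\}$. All players observe a state $s$ in a finite set $\mathcal S$, part of which may be hidden from the researcher. The flow payoff is

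$$z_{i,s,d}+u_i(d,D_{-i},s,\eta)+\epsilon_{i,d},\qquad z_{i,s,0}\equiv0 .$$

The index now has $q=nA\cdot\#\mathcal S$ coordinates. The next state depends on the current state and actions. Given the current state, the private shock vectors $\epsilon_i$ are independent across players and of the past. The permanent heterogeneity $\eta$ determines $u_i$, the transition law, the shock distributions and the discount factor $\beta\in[0,1)$.

A Markov perfect equilibrium (MPE) is described by the vector $t\in\mathbb R^q$ of choice-specific values relative to action 0, with $t_{i,s,0}\equiv0$. In state $s$, player $i$ maximizes $t_{i,s,d}+\epsilon_{i,d}$. Let $\Phi(t)$ collect the resulting choice probabilities.

As before, the sample consists of pairs of games with $Z_g=\alpha+BX_g$, where $X_g$ is a permanent characteristic of game $g$. The outcome $Y_g$ is the history of actions and observed states over $T\ge1$ periods. The first state has distribution $\iota(t,\eta)$, which may depend on the equilibrium. Let $\Gamma(t)$ be the implied distribution of the outcome.

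**Assumption 5.** *For every $\eta$:*

*(i) $|u_i|\le L$ and $(1-\beta)^{-1}\le L$; in each state $\epsilon_i$ has a positive density and $E|\epsilon_i|\le L$; and $\Phi$ and $\iota$ are $L$-Lipschitz in $t$;*

*(ii) there are finitely many MPE at each $z$;*

*(iii) distinct MPE at the same $z$ imply distinct distributions of the outcome.*

Part (iii) is automatic if the state is observed and $\iota$ has full support. In that case the outcome distribution reveals $\Phi(t)$, and $t$ consists of the best-response values against $\Phi(t)$. With hidden states it is a restriction, although it does not require linear independence of the outcome distributions.

### 3.2 Detecting multiple equilibria

**Theorem 2.** *Suppose Assumptions 2, 3 and 5 hold in the dynamic model, and let $\mu$ be the probability that a sampled game has more than one MPE. Then all conclusions of Theorem 1 hold. In particular, under Assumption 4, the agreement curve has slope zero at the origin if and only if $\mu=0$. Propositions 1 and 2 also hold, with Assumption 5 in place of Assumption 1.*

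*Proof.* It suffices to verify (P1)–(P3). Suppose $i$ chooses $d$ and the rivals follow $\Phi(t)$. Let $\bar u_i^d(t)\in\mathbb R^{\mathcal S}$ be the expected value of $u_i$ in each state, and let $F_i^d(t)$ be the transition matrix. Let $G_i(t)\in\mathbb R^{\mathcal S}$ have entries $E\max_d(t_{i,s,d}+\epsilon_{i,d})$. These entries are 1-Lipschitz and bounded by $|t|+L$.

By Bellman's equation, $t$ is an MPE at $z$ if and only if there are integrated value functions $V_i$ with

$$V_i=\bar u_i^0+\beta F_i^0V_i+G_i,\tag{6}$$

$$t_{i,\cdot,d}=z_{i,\cdot,d}+\bar u_i^d-\bar u_i^0+\beta(F_i^d-F_i^0)V_i,\qquad d=1,\dots,A.\tag{7}$$

Equation (6) does not involve $z$. Its unique solution is

$$V_i(t)=(I-\beta F_i^0)^{-1}(\bar u_i^0+G_i).$$

Substituting into (7) and solving for $z$ defines a map $r$ such that $r^{-1}(z)$ is the set of MPE. This set is finite by Assumption 5(ii).

The matrix $(I-\beta F_i^0)^{-1}$ has sup-norm at most $L$. It is Lipschitz in $t$ by the resolvent identity. The functions $\bar u_i^d$ and $F_i^d$ are bounded and Lipschitz, and $G_i$ is Lipschitz with linear growth. Hence $r$ satisfies (P2). So does $\Gamma$, which is a polynomial in $\Phi(t)$ and $\iota(t)$ with bounded coefficients.

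Suppose $r(t)=z$. Equations (6) and (7) together say that $V_i(t)$ is the optimal value of player $i$'s discounted decision problem. Therefore

$$\|V_i(t)\|_\infty\le\frac{|z|+2L}{1-\beta}.$$

Equation (7) then gives $|t|\le L(1+|z|)$, after enlarging $L$.

The same bound holds uniformly when $(u_i,\beta)$ is replaced by $(\kappa u_i,\kappa\beta)$ for $\kappa\in[0,1]$. This defines a proper homotopy, and at $\kappa=0$ the map is the identity. So $r$ has degree one, which completes (P1).

Property (P3) follows from Assumption 5(iii) and the fact that every action has positive probability. $\square$

Assumption 3 is more demanding here than in static games, because payoffs must vary across pairs in all $q$ directions. That variation may be entirely unobserved. Neither the number of covariates nor the length of the panel has to grow with the number of states, as long as Assumption 5(iii) holds.

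### 3.3 Related literature

De Paula and Tang (2020) count the MPE in the data from the ranks of two probability matrices, allowing a serially correlated hidden state. Their mixture representation is unchanged if the equilibrium label is replaced by a permanent payoff type, so the count includes such types. The pooling tests of Otsu, Pesendorfer and Takahashi (2016) use long panels, and they also respond to permanent payoff differences. Luo, Xiao and Xiao (2022) distinguish the two for heterogeneity with finite support, by identifying the payoffs of each mixture component. Theorem 2 allows a continuum of permanent types and does not recover payoffs.

A separate literature gives sufficient conditions for uniqueness in terms of known primitives; see Blevins and Jeong (2026) for continuous-time games. Theorem 2 gives a condition on the distribution of the data. Solving (6) and (7) for payoffs is the inversion familiar from Hotz and Miller (1993) and Pesendorfer and Schmidt-Dengler (2008). We use only its existence and regularity.

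## 4 Concluding Remarks

Shared heterogeneity and shared equilibrium selection both make adjacent games behave alike. They differ in how that similarity decays as covariates move apart. Under our assumptions, a unique equilibrium is continuous and has bounded variation in payoffs, so agreement has no first-order decay. Multiplicity forces every shared rule to switch between equilibria, and agreement decays at least linearly.

Three limitations remain. Detection requires that a positive fraction of the pairs with multiple equilibria share their heterogeneity and their rule exactly. The slope reveals that multiple equilibria exist, but we have not used it to count them. And the limits in Proposition 1 are pointwise, so inference that is uniform over games near the boundary of uniqueness is still open.
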